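\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
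\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bH}{\bar{\mathcal{H}}}
\newcommand{\bM}{\bar{\mathcal{M}}}

\begin{document}
\title{Decoupling the Network from the Data in Composite Optimization over Distributed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-agent sharing problems with smooth strongly-convex local costs and an arbitrary convex coupling function. The best known methods need on the order of $\sqrt{\kappa\kappa_B\kappa_W}\log(1/\varepsilon)$ communication rounds, where $\kappa$, $\kappa_B$ and $\kappa_W$ are the condition numbers of the costs, the data matrices and the network. This product is optimal in the worst case. We give a primal-dual method that needs $O(\sqrt{\kappa(\kappa_W+\rho\kappa_B)}\log(1/\varepsilon))$ rounds, where $\rho\le\kappa_W$ measures how evenly the data are spread over the graph. For every data set and almost every assignment of its blocks to the agents, $\rho$ is at most of order $\sqrt{\kappa_W}$ on bounded-degree graphs and of order one on tori of dimension at least two, up to logarithmic factors. Lower bounds on rings and tori match the resulting rates up to logarithmic factors.
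\end{abstract}

\section{Introduction}
A network of $K\ge2$ agents, each communicating only with its graph neighbors, has to solve the sharing problem
\begin{equation}\label{problem}
\min_{w_1,\dots,w_K}\quad \sum_{k=1}^K J_k(w_k)+g\Big(\sum_{k=1}^K B_kw_k\Big).
\end{equation}
Agent $k$ controls $w_k\in\real^{Q_k}$ and has sole access to the cost $J_k$ and the matrix $B_k\in\real^{E\times Q_k}$. The function $g:\real^E\to\real\cup\{+\infty\}$ is public and convex, and it may be non-smooth. In regression over distributed features, the columns of $B_k$ are the features stored at agent $k$. In resource allocation, $g$ encodes a common budget \cite{boyd}.

The difficulty of \eqref{problem} is usually described by three condition numbers, defined below: $\kappa$ for the costs, $\kappa_B$ for the matrices and $\kappa_W$ for the network. Alghunaim, Yan and Sayed \cite[Theorem 1]{ays} proved that their PED$^2$ algorithm converges linearly if every $B_k$ has full row rank. Their bound on the number of rounds is at best of order $(\kappa\kappa_B+\kappa_W)\log(1/\varepsilon)$. Accelerated methods have since reached $\sqrt{\kappa\kappa_B\kappa_W}\log(1/\varepsilon)$, in which the conditioning of the network multiplies that of the data. We show that, on poorly connected sparse graphs, the full product is needed only for exceptional ways of placing the matrices on the graph.

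{\bf Literature Review.} The works \cite{dcpa,npga} relax the rank condition of \cite{ays} to full row rank of $B=[B_1\ \cdots\ B_K]$, and need no rank condition when $g$ is smooth. Li and Lau \cite{lilau} accelerate these results. For general $g$ they obtain the product bound above, with extra logarithmic factors and a matrix condition number no smaller than $\kappa_B$. For affine equality constraints, Yarmoshik et al.\ \cite{yarmoshik} use $O(\sqrt\kappa)$ gradients, $O(\sqrt{\kappa\kappa_B})$ matrix products and $O(\sqrt{\kappa\kappa_B\kappa_W})$ rounds per unit of $\log(1/\varepsilon)$. They also prove that all three counts are optimal in the worst case. Mixed affine constraints are treated in \cite{mixed}, and centralized acceleration for general $g$ in \cite{condat}.

For consensus problems, communication can be saved when each local Hessian is close to the average one \cite{dane,tian}, or when a server coordinates randomly partitioned data \cite{shamir}. Our preconditioner is related to those of \cite{dane,tian}, but no single agent has to resemble the average. The works \cite{vogels,lebars} show that the spectral gap can be a pessimistic description of the network for decentralized stochastic gradient descent. They do not address exact accelerated convergence for \eqref{problem}.

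{\bf Contribution.} We propose a decentralized method for general convex $g$ that uses
\begin{equation}\label{headline}
O\big(\sqrt{\kappa(\kappa_W+\rho\kappa_B)}\,\log(1/\varepsilon)\big)
\end{equation}
rounds, with the same gradient and matrix counts as \cite{yarmoshik} (Theorem~\ref{thm:main}). One can always take $\rho=\kappa_W$, so \eqref{headline} is never worse than the product bound. For arbitrary matrices and all but a fraction $\eta$ of their assignments to the agents, $\rho=O(R\log(KE/\eta))$, where $R$ is a resistance-like quantity of the graph (Theorem~\ref{thm:random}). Up to logarithms, the network factor multiplying $\sqrt{\kappa\kappa_B}$ then falls from $\kappa_W^{1/2}$ to $\kappa_W^{1/4}$ on every bounded-degree graph, and it disappears on tori of dimension at least two. The same holds for \emph{every} assignment if each matrix may be copied once to one other agent (Corollary~\ref{cor:copy}). Theorem~\ref{thm:lower} gives nearly matching lower bounds. We know of no earlier result that separates $\kappa_B$ from $\kappa_W$ at the accelerated rate, even for affine constraints.

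{\bf Notation.} Norms are Euclidean or spectral, and $\|x\|_D^2=x\tran Dx$. The order $\preceq$ is the semidefinite order, $\otimes$ is the Kronecker product, $\col\{\cdot\}$ stacks vectors, and $e_j$ is a unit coordinate vector. We write $f^*$ for the convex conjugate and $\prox_{\mu f}(x)=\arg\min_u\{f(u)+\|u-x\|^2/(2\mu)\}$. Bold letters denote network vectors. On $\real^{EK}$, the projector onto consensus is $\Pi=\frac1K\one\one\tran\otimes I_E$, and $\by_\perp=\by-\Pi\by$. In one \emph{round}, each agent sends one vector of $\real^E$ to its neighbors.

\section{Saddle-Point Reformulation}
Let $\bw=\col\{w_k\}$ and $\cJ(\bw)=\sum_kJ_k(w_k)$, so that \eqref{problem} is the minimization of $\cJ(\bw)+g(B\bw)$.

\begin{assumption}[Objective Functions]\label{as:cost}
The function $\cJ$ is $\delta$-smooth and $\nu$-strongly-convex with $\nu>0$. The function $g$ is proper, lower semi-continuous and convex, and $g^*$ is $\nu_g$-strongly-convex for some $\nu_g\ge0$. There are constants $0<m\le b$ such that
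\begin{equation}\label{rank}
\max_k\|B_k\|^2\le b,\qquad \tfrac1K\big(BB\tran+\delta\nu_gI\big)\succeq mI .
\end{equation}
\end{assumption}

We set $\kappa=\delta/\nu$ and $\kappa_B=b/m$. With $\nu_g=0$, the assumption allows any convex $g$ when $B$ has full row rank, which includes the setting of \cite{ays}. With $\nu_g>0$, it allows any $B$ when $g$ is smooth. Replacing $B$ by $B/\sqrt b$ and $g$ by $g(\sqrt b\,\cdot)$, we assume from now on that $b=1$ and $m=1/\kappa_B$.

Either $B$ is surjective or $g$ is finite everywhere. Hence Fenchel duality \cite[Corollary 31.2.1]{rockafellar} shows that
\begin{equation}
\min_{\bw}\max_y\quad \cJ(\bw)+y\tran B\bw-g^*(y)
\end{equation}
has a saddle point $(\bw^\star,y^\star)$. Here $\bw^\star$ is the unique solution of \eqref{problem}, and
\begin{equation}\label{kkt}
B\tran y^\star=-\nabla\cJ(\bw^\star),\qquad B\bw^\star\in\partial g^*(y^\star).
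\end{equation}

\section{Decentralized Reformulation}
Following \cite{ays}, we give each agent a copy $y_k$ of the dual variable and set
\[
\by=\col\{y_k\},\qquad \by^\star=\one\otimes y^\star,\qquad \cG^*(\by)=\frac1K\sum_kg^*(y_k),\qquad \cB_d=\operatorname{blkdiag}\{B_k\}.
\]
The new ingredients are a metric for $\by$ and a consensus matrix, both built from the data.

\begin{assumption}[Combination Matrix]\label{as:net}
The matrix $A\in\real^{K\times K}$ is symmetric, doubly-stochastic and primitive, and its off-diagonal entries vanish outside the edges of the graph.
\end{assumption}

Let $W=(I-A)/\|I-A\|$ and $\cW=W\otimes I_E$. Let $\gamma$ be the smallest positive eigenvalue of $W$, and let $\kappa_W=1/\gamma$. The local and average Gram matrices are
\[
M_k=B_kB_k\tran,\qquad \bar M=\frac1K\sum_kM_k,\qquad \cM=\operatorname{blkdiag}\{M_k\},\qquad \bM=I_K\otimes\bar M .
\]

\begin{definition}\label{def:rho}
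A number $\rho\in[1,\kappa_W]$ is \emph{admissible} if
\begin{equation}\label{adm}
\pm(\cM-\bM)\preceq\tfrac12\bM+\rho(\cW+\gamma I).
\end{equation}
\end{definition}

Since $0\preceq\cM,\bM\preceq I$, the value $\rho=\kappa_W$ is always admissible. A small value means that $\cM$ acts like $\bM$ on vectors that vary slowly over the graph. The individual matrices $M_k$ may still be very different from one another.

Fix an admissible $\rho$ and let
\begin{equation}\label{lambda}
\lambda=m+\rho\gamma\le2,\qquad \omega=\lambda/m\ge1 .
\end{equation}
We use the Fej\'er polynomial $F_p$ of degree $p-1$, defined by $F_p(\sin^2\vartheta)=\sin^2(p\vartheta)/(p\sin\vartheta)^2$. It satisfies $F_p(0)=1$ and, for $t\in(0,1]$ and even $p$,
\begin{equation}\label{fejer}
0\le F_p(t)\le\min\{1,1/(p^2t)\},\qquad 1-F_p(t)\ge\min\{3/4,\,p^2t/\pi^2\}.
\end{equation}
To check the last bound, write $t=\sin^2\vartheta$ with $\vartheta\in(0,\pi/2]$. If $p\vartheta\le\pi$, the identity $F_p=F_{p/2}\cos^2(p\vartheta/2)$ gives $1-F_p\ge\sin^2(p\vartheta/2)\ge p^2t/\pi^2$. Otherwise $p\sin\vartheta\ge2$, so $F_p\le1/4$.

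Let $p_1$ and $p_2$ be the smallest even integers with $p_1\ge\pi\sqrt\rho$ and $p_2\ge4\sqrt{\kappa_W}$. Define
\begin{subequations}\label{matrices}
\begin{align}
\cS&=\tfrac43\big(I-F_{p_1}(\cW)\big)+\lambda I, & \cH&=\cM+\cS, & \bH&=\bM+\cS,\\
\cP&=F_{p_2}(\cW), & \cL&=\big[(I-\cP)\cH(I-\cP)\big]^{1/2}, & \cC&=[\cB_d\ \ \cL].
\end{align}
\end{subequations}
Multiplying by $\cH$ requires only short-range communication. The matrix $\bH$ appears only in the analysis, where it is useful because it commutes with $\cW$, $\cP$ and $\Pi$. By \eqref{fejer}, $\cP$ is the identity on consensus vectors and has eigenvalues in $[0,1/16]$ on their orthogonal complement. Hence $\cL\by=0$ if, and only if, $y_1=\dots=y_K$.

\begin{lemma}[Metric]\label{lem:metric}
It holds that $\frac16\bH\preceq\cH\preceq3\bH$ and $\lambda I\preceq\cH\preceq5I$.
\end{lemma}
\begin{proof}
The second claim follows from \eqref{lambda} and \eqref{fejer}. For the first, write $\by=\by_L+\by_H$, where $\by_L$ is the projection onto the eigenspaces of $\cW$ with eigenvalues at most $1/\rho$. By \eqref{fejer} and $\lambda\ge\rho\gamma$,
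\[
q:=\rho\|\by_L\|^2_{\cW+\gamma I}+\|\by_H\|^2\le\|\by\|_{\cS}^2 .
\]
Since $\bM$ commutes with $\cW$, we have $\|\by\|^2_{\bM}=\|\by_L\|^2_{\bM}+\|\by_H\|^2_{\bM}$. Applying the two inequalities in \eqref{adm} to $\by_L$ gives
\begin{align*}
\|\by\|_{\cM}^2&\le2\|\by_L\|_{\cM}^2+2\|\by_H\|^2\le3\|\by\|_{\bM}^2+2q,\\
\|\by\|_{\bM}^2&\le2\|\by_L\|_{\cM}^2+2\rho\|\by_L\|^2_{\cW+\gamma I}+\|\by_H\|^2\le4\|\by\|_{\cM}^2+5q.
\end{align*}
Adding $\|\by\|_{\cS}^2$ to both lines proves the claim.
\end{proof}

In particular, $\cB_d\cB_d\tran\preceq3\bH$. We measure disagreement by the seminorm $|\bv|=\|\bv_\perp\|_{\bH^{-1}}$.

\begin{lemma}[Conditioning]\label{lem:cond}
It holds that
\begin{equation}\label{cond}
\cC\cC\tran\preceq36\cH,\qquad \cH\preceq300\,\omega\big(\cC\cC\tran+\tfrac{\delta\nu_g}{K}I\big).
\end{equation}
Moreover, $|\cB_d\bw|^2\le3\|\bw\|^2$ and $|\cP\bv|\le|\bv|/16$ for all $\bw$ and $\bv$, and the equation $\cL\bx=\bv_\perp$ has a solution with $\|\bx\|^2\le7|\bv|^2$.
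\end{lemma}
\begin{proof}
Lemma~\ref{lem:metric}, the commutation of $\bH$ and $\cP$, and $\frac16(\frac{15}{16})^2\ge\frac17$ give
\begin{equation}\label{Lbounds}
\tfrac17\|\by_\perp\|_{\bH}^2\le\|\cL\by\|^2\le3\|\by\|_{\bH}^2 .
\end{equation}
Thus $\cC\cC\tran=\cB_d\cB_d\tran+\cL^2\preceq6\bH\preceq36\cH$. Next,
\[
\|\Pi\by\|_{\bM}^2=\|\cB_d\tran\Pi\by\|^2\le2\|\cB_d\tran\by\|^2+6\|\by_\perp\|_{\bH}^2\le42\|\cC\tran\by\|^2 .
\]
On consensus vectors $\cS$ equals $\lambda I$, and \eqref{rank} gives $\bar M+\lambda I\preceq2\omega(\bar M+\frac{\delta\nu_g}{K}I)$. Therefore
\[
\|\by\|_{\bH}^2=\|\Pi\by\|_{\bH}^2+\|\by_\perp\|_{\bH}^2\le(84\omega+7)\big(\|\cC\tran\by\|^2+\tfrac{\delta\nu_g}{K}\|\by\|^2\big).
\]
Together with $\cH\preceq3\bH$, this proves \eqref{cond}.

The bounds on $|\cB_d\bw|$ and $|\cP\bv|$ follow from $\cB_d\cB_d\tran\preceq3\bH$ and from the commutation of $\bH$ with $\Pi$ and $\cP$. Finally, the complement of consensus is invariant under $\cL$ and $\bH$, and \eqref{Lbounds} gives $\cL^{-2}\preceq7\bH^{-1}$ on it.
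\end{proof}

The algorithm runs in epochs. Epoch $i$ starts from a triple $(\bw_i,\bv_i,\by_i)$ with
\begin{equation}\label{track}
\Pi\bv_i=\Pi\cB_d\bw_i .
\end{equation}
Writing $\bu=\col\{\bw,\bx\}$, it works on the problem
\begin{equation}\label{saddle}
\min_{\bu}\max_{\by}\quad\cJ(\bw)+\by\tran\cV(\bu)-\cG^*(\by),\qquad \cV(\bu)=\bv_i+\cB_d(\bw-\bw_i)+\cL\bx .
\end{equation}
Up to a shift of $\bx$, this is the decentralized saddle-point problem of \cite{ays} with our choice of $\cL$.

\begin{lemma}[Saddle-Point]\label{lem:saddle}
If \eqref{track} holds, there is $\bu^\star=\col\{\bw^\star,\bx^\star\}$ such that
\[
\cC\tran\by^\star=\col\{-\nabla\cJ(\bw^\star),0\},\qquad \cV(\bu^\star)\in\partial\cG^*(\by^\star),\qquad \|\bx^\star\|^2\le14|\bv_i|^2+42\|\bw_i-\bw^\star\|^2 .
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:cond} to solve $\cL\bx^\star=-(\bv_i+\cB_d(\bw^\star-\bw_i))_\perp$. This gives the norm bound. By \eqref{track}, $\cV(\bu^\star)=\Pi\cB_d\bw^\star=\one\otimes\frac1KB\bw^\star$. The other claims now follow from \eqref{kkt} and $\cL\by^\star=0$.
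\end{proof}

\section{Decentralized Strategy}
The method takes its dual steps in the metric $\cH$. Each such step is approximated by many cheap short-range iterations, and the long-range filter $\cP$ is applied only between steps.

\subsection{General Algorithm}
We combine a predictor-corrector step in the style of \cite{chenteboulle}, the accelerated scheme of \cite{auslender}, and the sliding technique of \cite{lan,loz}. Set
\[
N_1=\lceil2000\sqrt\kappa\rceil,\qquad N_2=\lceil2000\sqrt\omega\rceil,\qquad N_3=\lceil\sqrt{20/\lambda}\,\rceil,\qquad \tau=\sqrt{\nu\delta\omega},\qquad \theta_j=\frac2{j+1}.
\]
The numerical constants are chosen to keep the proof short and are not optimized.

\emph{Dual update.} Given $(\bc,\by,\bz,\mu_y)$, let $\bs_0=\bz_0=\bz$. For $j=1,\dots,N_3$, put $\alpha_j=2j/(N_3(N_3+1))$ and
\begin{subequations}\label{inner}
\begin{align}
\br_j&=(1-\theta_j)\bs_{j-1}+\theta_j\bz_{j-1},\\
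\bz_j&=\prox_{(\alpha_j\mu_y/\lambda)\cG^*}\Big(\bz_{j-1}+\frac{\alpha_j}{\lambda}\big(\mu_y\bc-\cH(\br_j-\by)\big)\Big),\\
\bs_j&=(1-\theta_j)\bs_{j-1}+\theta_j\bz_j .
\end{align}
\end{subequations}
The output is $\mathsf{Dual}(\bc,\by,\bz,\mu_y)=\big(\bs_{N_3},\ \sum_j\alpha_j\br_j,\ \bz_{N_3}\big)$.

\emph{Primal-dual step.} Given a convex quadratic $f$ and step-sizes $\mu_w,\mu_y$, the state $(\bu,\by,\bz)$ is replaced by $(\bu^+,\by^+,\bz^+)$, where
\begin{subequations}\label{step}
\begin{align}
\bu'=\col\{\bw',\bx'\}&=\col\{\prox_{\mu_wf}(\bw-\mu_w\cB_d\tran\by),\ \bx-\mu_w\cL\by\},\\
(\by',\by^+,\bz^+)&=\mathsf{Dual}(\cV(\bu'),\by,\bz,\mu_y),\\
\bu^+&=\bu'-\mu_w\cC\tran(\by'-\by).
\end{align}
\end{subequations}

\emph{Epoch $i$.} Initialize the state by $\bu=\col\{\bw_i,0\}$ and $\by=\bz=\by_i$, and let $\hat\bw_0=\bar\bw_0=\bw_i$. For each stage $n=1,\dots,N_1$:
\begin{enumerate}
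\item Let $\check\bw_n=(1-\theta_n)\bar\bw_{n-1}+\theta_n\hat\bw_{n-1}$ and $f_n(\bw)=\nabla\cJ(\check\bw_n)\tran\bw+\frac\delta n\|\bw-\hat\bw_{n-1}\|^2$.
\item From the current state, take $N_2$ steps \eqref{step} with $f=f_n$, $\mu_w=n/(6\tau N_1)$ and $\mu_y=\tau n/(6N_1)$.
\item Let $\hat\bw_n$ and $\hat\by_n$ be the averages of $\bw'$ and $\by'$ over these steps, and let $\bar\bw_n=(1-\theta_n)\bar\bw_{n-1}+\theta_n\hat\bw_n$.
\end{enumerate}
The epoch returns
\begin{equation}\label{epoch}
\bw_{i+1}=\bar\bw_{N_1},\qquad \by_{i+1}=\sum_{n=1}^{N_1}\frac{2n\,\hat\by_n}{N_1(N_1+1)},\qquad \bv_{i+1}=\cP\big(\bv_i+\cB_d(\bw_{i+1}-\bw_i)\big).
\end{equation}
We start from $\bw_0=0$ and $\bv_0=\by_0=0$. The update of $\bv_i$ is dynamic average consensus \cite{zhu}, and it preserves \eqref{track} because $\Pi\cP=\Pi$.

\subsection{Local Implementation}\label{sec:impl}
The square root $\cL$ is never formed. The variable $\bx$ enters only through $\mathbf d=\cL\bx$, which is updated by
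\[
\mathbf d'=\mathbf d-\mu_w(I-\cP)\cH(I-\cP)\by,\qquad \mathbf d^+=\mathbf d-\mu_w(I-\cP)\cH(I-\cP)\by' .
\]
Agent $k$ stores block $k$ of each vector. Its primal update is
\[
w_k'=\frac{w_k-\mu_w\big(\nabla J_k(\check w_{k,n})+B_k\tran y_k\big)+(2\delta\mu_w/n)\hat w_{k,n-1}}{1+2\delta\mu_w/n},
\]
and its part of $\prox_{t\cG^*}$ is $\prox_{(t/K)g^*}$. A product with $\cH$ costs $p_1-1$ rounds and one local product with each of $B_k\tran$ and $B_k$. A product with $\cP$ costs $p_2-1$ rounds. No matrix is transmitted or inverted.

\section{Linear Convergence Result}
\begin{theorem}[Linear Convergence]\label{thm:main}
Let Assumptions \ref{as:cost} and \ref{as:net} hold, and let $\rho$ be admissible. Then, for all $i\ge0$,
\[
\|\bw_i-\bw^\star\|^2\le2^{-i}C_o,\qquad C_o=\|\bw^\star\|^2+\frac{2\|\nabla\cJ(\bw^\star)\|^2}{\nu\delta}+\frac{2\nu_g\|y^\star\|^2}{\nu}.
\]
In each epoch, every agent evaluates $\nabla J_k$ at $O(\sqrt\kappa)$ points and applies $B_k$, $B_k\tran$ and the proximal map of $g^*$ a total of $O(\sqrt{\kappa\kappa_B})$ times. Each epoch takes
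\[
O\big(\sqrt{\kappa(\kappa_W+\rho\kappa_B)}\big)
\]
rounds. All hidden constants are absolute.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

We next bound $\rho$. An \emph{assignment} is a permutation $\pi$ that places $B_{\pi(k)}$ at node $k$. It changes $\cM$ into $\cM_\pi=\operatorname{blkdiag}\{M_{\pi(k)}\}$ and leaves $\bM$ and $\kappa_B$ unchanged. The relevant graph quantity is
\begin{equation}
R=\max_k\big[(W+\gamma I)^{-1}\big]_{kk}\in[\tfrac12,\kappa_W].
\end{equation}

\begin{theorem}[Almost Every Assignment]\label{thm:random}
Let $B_1,\dots,B_K$ be arbitrary matrices with $E$ rows and $\|B_k\|\le1$, and let $\eta\in(0,1)$. For at least a fraction $1-\eta$ of the assignments,
\begin{equation}\label{rhorandom}
\rho=\min\{\kappa_W,\ 30R\log(2KE/\eta)\}
\end{equation}
is admissible. Moreover:
\begin{enumerate}
\item[(a)] If the nonzero off-diagonal entries of $W$ have magnitude at least $a$, then $R\le2\sqrt{\kappa_W/a}$.
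\item[(b)] On the torus $\mathbb Z_n^d$ with equal edge weights and fixed $d$, we have $\kappa_W=\Theta(n^2)$. The value of $R$ is $\Theta(n)$ for $d=1$, $\Theta(\log n)$ for $d=2$, and $\Theta(1)$ for $d\ge3$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:random}.
\end{proof}

No statistical model for the data is assumed. Since \eqref{adm} involves neither the costs nor $g$, a good assignment works simultaneously for all choices of these functions that satisfy Assumption~\ref{as:cost}. For the Metropolis rule on a graph of maximum degree $d_{\max}$, part (a) applies with $a=1/(2d_{\max}+2)$.

If the assignment is unfavorable and cannot be changed, it suffices to randomize the preconditioner.

\begin{corollary}[Every Assignment]\label{cor:copy}
Let Assumptions \ref{as:cost} and \ref{as:net} hold, with any assignment. Suppose that, once at the start, each agent $k$ receives a copy of $B_{\pi(k)}$ for a uniformly random permutation $\pi$. Let $\rho$ be given by \eqref{rhorandom}. With probability at least $1-\eta$, a variant of the algorithm satisfies the conclusions of Theorem~\ref{thm:main}, with the rounds per epoch multiplied by $O(\log(2\kappa_W))$.
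\end{corollary}
\begin{proof}
Use $\cH=\cM_\pi+\cS$. By Theorem~\ref{thm:random}, Lemma~\ref{lem:metric} holds with probability at least $1-\eta$. Elsewhere, replace $\cB_d$ by $\cB=\cP^j\cB_d$, where $j\ge0$ is the least integer with $256^{-j}\le\lambda$. Then $\Pi\cB=\Pi\cB_d$, and
\[
\|\cB\tran\by\|^2\le2\|\Pi\by\|_{\bM}^2+2\lambda\|\by_\perp\|^2\le2\|\by\|_{\bH}^2 .
\]
Given Lemma~\ref{lem:metric}, the relations $\Pi\cB=\Pi\cB_d$ and $\cB\cB\tran\preceq3\bH$ are the only facts about the coupling matrix that the convergence proof uses. Each step \eqref{step} needs $O(j)$ extra products with $\cP$, and $j=O(\log(2\kappa_W))$ because $\lambda\ge\gamma$.
\end{proof}

The initial transfer is an additional cost that does not depend on $\varepsilon$. It gives up the privacy of the matrices, and each agent stores one extra block. The costs $J_k$ are not transmitted.

\begin{remark}[Quadratic costs]
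Suppose that $J_k$ is quadratic with a Hessian $H_k$ known to its owner, as in the experiment of \cite{ays}. The local substitution $w_k\mapsto H_k^{1/2}w_k$ gives a problem in which $(\kappa,\kappa_B)$ is replaced by $(1,\kappa\kappa_B)$. For a fraction $1-\eta$ of the assignments of the pairs $(J_k,B_k)$, an epoch therefore takes $O(\sqrt{\kappa_W+\rho\kappa\kappa_B})$ rounds, with $\rho$ as in \eqref{rhorandom}. On tori with $d\ge2$, this is the square root of the factor $\kappa\kappa_B+\kappa_W$ in \cite{ays}, up to logarithms.
\end{remark}

\begin{remark}[Affine constraints]
If $g$ is the indicator of a point in the range of $B$, all dual blocks stay in that range. We may then replace $\real^E$ by the range of $B$ and take $m$ to be the smallest positive eigenvalue of $\bar M$. Thus Theorem~\ref{thm:main} also covers the rank-deficient case of \cite{yarmoshik} when the right-hand side is public.
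\end{remark}

\section{Examples and Lower Bounds}
Table~\ref{tab} evaluates the bounds on standard networks. For instance, take a two-dimensional torus with $\kappa=O(1)$ and $\kappa_B=K$. The bounds of \cite{ays,lilau,yarmoshik} are at least of order $K$ per unit of $\log(1/\varepsilon)$, while ours is of order $\sqrt K$ up to logarithms.

\begin{table}[h]
\centering
\caption{Order of the rounds per unit of $\log(1/\varepsilon)$ for a random assignment, with $\Lambda=\log(2KE/\eta)$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c|c}
Network & Product bound & Theorems \ref{thm:main} and \ref{thm:random} & Theorem \ref{thm:lower}\\ \hline
Bounded degree & $\sqrt{\kappa\kappa_B\kappa_W}$ & $\sqrt{\kappa\kappa_W}+\kappa_W^{1/4}\sqrt{\kappa\kappa_B\Lambda}$ & see ring\\
Ring & $K\sqrt{\kappa\kappa_B}$ & $K\sqrt\kappa+\sqrt{K\kappa\kappa_B\Lambda}$ & $K\sqrt\kappa+\sqrt{K\kappa\kappa_B}$\\
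Torus, $d=2$ & $\sqrt{K\kappa\kappa_B}$ & $\sqrt{K\kappa}+\sqrt{\kappa\kappa_B\Lambda\log K}$ & $\sqrt{K\kappa}+\sqrt{\kappa\kappa_B}$\\
Torus, $d\ge3$ & $K^{1/d}\sqrt{\kappa\kappa_B}$ & $K^{1/d}\sqrt\kappa+\sqrt{\kappa\kappa_B\Lambda}$ & $K^{1/d}\sqrt\kappa+\sqrt{\kappa\kappa_B}$
\end{tabular}
\end{table}

The last column concerns \emph{span methods}, in the spirit of \cite{scaman,yarmoshik}. Each agent starts with zero vectors. Between rounds it may form linear combinations and apply $\nabla J_k$, $\nabla J_k^*$, $B_k$, $B_k\tran$ and $\prox_{tg^*}$ any number of times. In a round it may send any number of its vectors to its neighbors. The algorithm of Theorem~\ref{thm:main} is a span method. The variant in Corollary~\ref{cor:copy} is not, which is why it can beat the worst-case lower bound of \cite{yarmoshik}.

\begin{theorem}[Lower Bound]\label{thm:lower}
Consider the torus $\mathbb Z_n^d$ with equal edge weights, fixed $d$ and $n\ge8$. Let $\kappa\ge2$ and $\kappa_B\ge1$. Put $r=K$ if $d=1$ and $r=1$ otherwise. For every sufficiently small $\varepsilon$, there are a function $g$ and invertible matrices $B_k$ of size $E=O(\sqrt{\kappa\kappa_B}\log(1/\varepsilon))$ with the following property. For at least half of the assignments, there are quadratic costs such that Assumption~\ref{as:cost} holds with these $\kappa$ and $\kappa_B$, and every span method needs
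\[
\Omega\big(\sqrt{\kappa(\kappa_W+r\kappa_B)}\,\log(1/\varepsilon)\big)
\]
rounds to reach $\|\bw-\bw^\star\|\le\varepsilon\|\bw^\star\|$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

\section{Conclusion}
We gave a linearly convergent decentralized method for \eqref{problem} in which the product $\kappa_B\kappa_W$ of earlier accelerated bounds is replaced by $\kappa_W+\rho\kappa_B$. The method allows a general convex coupling function and keeps the optimal gradient and matrix counts. For almost every assignment of the features, $\rho$ is controlled by the graph quantity $R$, and the resulting rate is optimal on rings and tori up to logarithms. It remains open whether $\kappa$ can also be separated from $\kappa_W$ when non-quadratic costs are assigned at random.

\appendices
\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We use the following standard inequality twice. Let $h$ be convex and $L$-smooth, let $\phi$ be convex, and let $\theta\in(0,1]$. Put $r=(1-\theta)s+\theta z$ and $s^+=(1-\theta)s+\theta z^+$. Smoothness of $h$ at $r$, followed by convexity, gives
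\begin{equation}\label{acc}
(\phi+h)(s^+)\le(1-\theta)(\phi+h)(s)+\theta\big[\phi(z^+)+h(r)+\nabla h(r)\tran(z^+-r)\big]+\tfrac{L\theta^2}2\|z^+-z\|^2 .
\end{equation}
The first term on the right is omitted when $\theta=1$.

The next lemma shows that the errors of the inexact dual updates telescope. This is why no logarithmic factor is lost.

\begin{lemma}[Dual Update]\label{lem:dual}
Let $(\by',\by^+,\bz^+)=\mathsf{Dual}(\bc,\by,\bz,\mu_y)$ and $D(\by,\bz)=\|\by-\by^\star\|_{\cH}^2+\lambda\|\bz-\by^\star\|^2$. Then
\[
2\mu_y\big[\cG^*(\by')-\cG^*(\by^\star)-\bc\tran(\by'-\by^\star)\big]+\|\by'-\by\|_{\cH}^2\le D(\by,\bz)-D(\by^+,\bz^+).
\]
\end{lemma}
\begin{proof}
Let $\phi(\bs)=\mu_y(\cG^*(\bs)-\bc\tran\bs)$, $h(\bs)=\frac12\|\bs-\by\|_{\cH}^2$ and $\Psi=\phi+h$. The function $h$ is $5$-smooth. Put $\Gamma_j=\alpha_1+\dots+\alpha_j$. Then $\Gamma_j\theta_j=\alpha_j$, $\Gamma_{N_3}=1$ and $5\Gamma_j\theta_j^2\le20/N_3^2\le\lambda$. By \eqref{acc},
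\[
\Gamma_j\Psi(\bs_j)\le\Gamma_{j-1}\Psi(\bs_{j-1})+\Phi_j(\bz_j),
\]
where
\[
\Phi_j(\bs)=\alpha_j\big[\phi(\bs)+h(\br_j)+\nabla h(\br_j)\tran(\bs-\br_j)\big]+\tfrac\lambda2\|\bs-\bz_{j-1}\|^2 .
\]
By \eqref{inner}, $\bz_j$ minimizes the $\lambda$-strongly-convex function $\Phi_j$. Hence $\Phi_j(\bz_j)\le\Phi_j(\by^\star)-\frac\lambda2\|\bz_j-\by^\star\|^2$. Since $h$ is quadratic, the bracket in $\Phi_j(\by^\star)$ equals $\Psi(\by^\star)-\frac12\|\br_j-\by^\star\|_{\cH}^2$. Summing over $j$ and applying Jensen's inequality gives
\[
\Psi(\by')\le\Psi(\by^\star)-\tfrac12\|\by^+-\by^\star\|_{\cH}^2+\tfrac\lambda2\big(\|\bz-\by^\star\|^2-\|\bz^+-\by^\star\|^2\big),
\]
which is the claim.
\end{proof}

We now show that each epoch halves the quantity
\[
V_i=\|\bw_i-\bw^\star\|^2+|\bv_i|^2+\tau^{-2}\|\by_i-\by^\star\|_{\cH}^2 .
\]
Fix an epoch $i$ and take $\bu^\star$ from Lemma~\ref{lem:saddle}. For an arbitrary vector $\Delta$, define
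\begin{gather*}
\bu^o=\col\{\bw^o,\bx^o\}=\bu^\star+\Delta,\qquad U=\|\bu-\bu^o\|^2+\tau^{-2}D(\by,\bz),\\
\ell(\by)=-(\by-\by^\star)\tran\cC\Delta+\tfrac{\nu_g}{2K}\|\by-\by^\star\|^2,\\
\psi(\bw)=\cJ(\bw)-\cJ(\bw^\star)-\nabla\cJ(\bw^\star)\tran(\bw-\bw^\star).
\end{gather*}

\emph{One step.} In stage $n$, \eqref{step} gives $(\bu-\bu^+)/\mu_w=\col\{\nabla f_n(\bw'),0\}+\cC\tran\by'$. Also,
\[
2(\bu-\bu^+)\tran(\bu'-\bu^o)=\|\bu-\bu^o\|^2-\|\bu^+-\bu^o\|^2+\|\bu^+-\bu'\|^2-\|\bu-\bu'\|^2 .
\]
By \eqref{cond} and $\mu_w\mu_y\le1/36$, we have $\|\bu^+-\bu'\|^2/\mu_w\le\|\by'-\by\|_{\cH}^2/\mu_y$. Combining these facts with Lemma~\ref{lem:dual}, and writing $U^+$ for the value of $U$ after the step, yields
\[
\nabla f_n(\bw')\tran(\bw'-\bw^o)+(\by')\tran\cC(\bu'-\bu^o)+\cG^*(\by')-\cG^*(\by^\star)-\cV(\bu')\tran(\by'-\by^\star)\le\frac{3\tau N_1}{n}(U-U^+).
\]
Lemma~\ref{lem:saddle} gives
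\[
\cG^*(\by')-\cG^*(\by^\star)\ge\cV(\bu^\star)\tran(\by'-\by^\star)+\tfrac{\nu_g}{2K}\|\by'-\by^\star\|^2 .
\]
Using $\cV(\bu')-\cV(\bu^\star)=\cC(\bu'-\bu^\star)$ and the formula for $\cC\tran\by^\star$, we obtain
\begin{equation}\label{onestep}
\big(\nabla f_n(\bw')-\nabla\cJ(\bw^\star)\big)\tran(\bw'-\bw^o)+\ell(\by')\le\frac{3\tau N_1}n(U-U^+).
\end{equation}

\emph{One stage.} The first term of \eqref{onestep} equals
\[
\nabla\psi(\check\bw_n)\tran(\bw'-\bw^o)+\tfrac\delta n\big(\|\bw'-\hat\bw_{n-1}\|^2+\|\bw'-\bw^o\|^2-\|\hat\bw_{n-1}-\bw^o\|^2\big).
\]
So the left side of \eqref{onestep} is convex in $(\bw',\by')$. Let $U_n$ be the value of $U$ after stage $n$, and let $U_0$ be its value at the start of the epoch. Averaging over the $N_2$ steps and multiplying by $n$ gives
\begin{multline}\label{stage}
n\nabla\psi(\check\bw_n)\tran(\hat\bw_n-\bw^o)+\delta\|\hat\bw_n-\hat\bw_{n-1}\|^2+n\ell(\hat\by_n)\\
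\le\delta\big(\|\hat\bw_{n-1}-\bw^o\|^2-\|\hat\bw_n-\bw^o\|^2\big)+\frac{3\tau N_1}{N_2}(U_{n-1}-U_n).
\end{multline}
Let $t_n=n(n+1)/2$. Inequality \eqref{acc} with $h=\psi$ and $\phi=0$, together with convexity of $\psi$, gives
\begin{equation}\label{outer}
t_n\psi(\bar\bw_n)\le t_{n-1}\psi(\bar\bw_{n-1})+n\psi(\bw^o)+n\nabla\psi(\check\bw_n)\tran(\hat\bw_n-\bw^o)+\delta\|\hat\bw_n-\hat\bw_{n-1}\|^2 .
\end{equation}

\emph{One epoch.} Add \eqref{stage} and \eqref{outer}, sum over $n$, and divide by $t_{N_1}$. Since $\ell$ is convex, $\|\bw_i-\bw^o\|^2\le U_0$ and $\tau=\nu\sqrt{\kappa\omega}$,
\[
\psi(\bw_{i+1})-\psi(\bw^o)+\ell(\by_{i+1})\le\Big(\frac{2\delta}{N_1^2}+\frac{6\tau}{N_1N_2}\Big)U_0\le\frac{8\nu}{2000^2}U_0 .
\]
Lemma~\ref{lem:saddle} and $\lambda I\preceq\cH$ give $U_0\le86V_i+2\|\Delta\|^2$. Moreover, $\psi(\bw^o)\le\frac\delta2\|\Delta\|^2$. Hence
\[
\psi(\bw_{i+1})+\ell(\by_{i+1})-\delta\|\Delta\|^2\le\frac{688\nu}{2000^2}V_i .
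\]
The iterates do not depend on $\Delta$, so we may choose $\Delta=-\cC\tran\tilde\by/(2\delta)$ with $\tilde\by=\by_{i+1}-\by^\star$. The left side is then at least
\[
\frac\nu2\|\bw_{i+1}-\bw^\star\|^2+\frac1{4\delta}\Big(\|\cC\tran\tilde\by\|^2+\frac{\delta\nu_g}K\|\tilde\by\|^2\Big)
\ge\frac\nu{1200}\Big(\|\bw_{i+1}-\bw^\star\|^2+\tau^{-2}\|\tilde\by\|_{\cH}^2\Big),
\]
where we used \eqref{cond}. Since $1200\cdot688/2000^2<1/4$,
\[
\|\bw_{i+1}-\bw^\star\|^2+\tau^{-2}\|\tilde\by\|_{\cH}^2\le V_i/4 .
\]
In particular, $\|\bw_{i+1}-\bw_i\|\le\frac32\sqrt{V_i}$. By \eqref{epoch} and Lemma~\ref{lem:cond},
\[
|\bv_{i+1}|\le\tfrac1{16}\big(1+\tfrac32\sqrt3\big)\sqrt{V_i}\le\tfrac14\sqrt{V_i}.
\]
Therefore $V_{i+1}\le V_i/2$. Finally, \eqref{rank} gives
\[
\|\by^\star\|_{\cH}^2=K\|y^\star\|^2_{\bar M+\lambda I}\le2\omega\big(\|B\tran y^\star\|^2+\delta\nu_g\|y^\star\|^2\big),
\]
so $V_0\le C_o$ by \eqref{kkt}.

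\emph{Cost.} An epoch uses $N_1$ gradients and $N_1N_2=O(\sqrt{\kappa\omega})$ steps \eqref{step}. It therefore uses $N_1N_2N_3=O(\sqrt{\kappa\omega/\lambda})=O(\sqrt{\kappa\kappa_B})$ iterations \eqref{inner}. By Section~\ref{sec:impl}, each iteration \eqref{inner} takes $O(1)$ local operations and $O(\sqrt\rho)$ rounds. The remaining work in a step takes $O(1)$ local operations and $O(\sqrt{\kappa_W})$ rounds, as does \eqref{epoch}. The number of rounds is thus $O(\sqrt{\kappa\kappa_B\rho}+\sqrt{\kappa\omega\kappa_W})$. By \eqref{lambda}, $\omega\kappa_W=\kappa_W+\rho\kappa_B$, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:random}}\label{app:random}
We use the Bernstein inequality for combinatorial matrix sums \cite[Corollary 10.3]{mackey}. Let $(X_{kj})_{k,j=1}^K$ be deterministic symmetric matrices of size $N$ with $\sum_{k,j}X_{kj}=0$ and $\|X_{kj}\|\le L$. Let $\sigma^2=\frac1K\|\sum_{k,j}X_{kj}^2\|$. For a uniformly random permutation $\pi$ and $t>0$,
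\begin{equation}\label{bernstein}
\Pr\Big\{\lambda_{\max}\Big(\sum_kX_{k\pi(k)}\Big)\ge t\Big\}\le N\exp\Big(\frac{-t^2}{12\sigma^2+4\sqrt2Lt}\Big).
\end{equation}

Since $\kappa_W$ is always admissible, we may assume that $\rho=30R\log(2KE/\eta)$, which is at least one. Define
\[
\cD=\tfrac12\bM+\rho(\cW+\gamma I),\qquad Y_{kj}=\cD^{-1/2}(e_ke_k\tran\otimes M_j)\cD^{-1/2},\qquad \bar Y_k=\frac1K\sum_jY_{kj},
\]
and let $X_{kj}=Y_{kj}-\bar Y_k$. Then $\sum_{k,j}X_{kj}=0$ and
\[
\sum_kX_{k\pi(k)}=\cD^{-1/2}(\cM_\pi-\bM)\cD^{-1/2}.
\]
Condition \eqref{adm} says that this matrix has norm at most one. Since $0\preceq M_j\preceq I$ and $\cD\succeq\rho(\cW+\gamma I)$, the matrices $Y_{kj}$ are positive semidefinite and
\[
\|Y_{kj}\|\le\big\|(e_k\otimes I)\tran\cD^{-1}(e_k\otimes I)\big\|\le R/\rho=:L .
\]
It follows that $\|X_{kj}\|\le L$ and
\[
\frac1K\sum_{k,j}X_{kj}^2\preceq\frac1K\sum_{k,j}Y_{kj}^2\preceq L\sum_k\bar Y_k=L\,\cD^{-1/2}\bM\cD^{-1/2}\preceq2LI .
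\]
Apply \eqref{bernstein} to $X_{kj}$ and to $-X_{kj}$, with $t=1$ and $N=KE$. As $24+4\sqrt2<30$, condition \eqref{adm} fails with probability at most $2KE\exp(-\rho/(30R))=\eta$.

\emph{Part (a).} This is an analogue of the hitting-time bound in \cite{oliveira}, and we give a direct proof. If nodes $k$ and $l$ are joined by a path of $j$ edges of nonzero weight, the Cauchy--Schwarz inequality gives
\begin{equation}\label{path}
(f_k-f_l)^2\le(j/a)\|f\|_W^2\qquad\text{for all }f\in\real^K .
\end{equation}
A unit eigenvector for $\gamma$ has an entry of magnitude at least $K^{-1/2}$ and an entry of the opposite sign. Thus \eqref{path} gives $\gamma\ge a/K^2$, and so $s=\lceil\sqrt{a/\gamma}\,\rceil\le K$.

Fix $k$ and $f$. Among the $s$ nodes nearest to $k$, counting $k$ itself, some node $l$ has $f_l^2\le\|f\|^2/s$. It lies within $s-1$ edges of $k$. By \eqref{path} and Cauchy--Schwarz,
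\[
f_k^2\le\Big(\frac{\|f\|}{\sqrt s}+\sqrt{\frac{s-1}a}\,\|f\|_W\Big)^2\le\Big(\frac1{s\gamma}+\frac{s-1}a\Big)\|f\|_{W+\gamma I}^2\le\frac2{\sqrt{a\gamma}}\|f\|_{W+\gamma I}^2 .
\]
The claim follows because $[(W+\gamma I)^{-1}]_{kk}=\max_{f\ne0}f_k^2/\|f\|_{W+\gamma I}^2$.

\emph{Part (b).} The eigenvalues of $W$ are indexed by $p\in\mathbb Z^d\cap(-n/2,n/2]^d$. They are proportional to $\sum_j\sin^2(\pi p_j/n)$ and are therefore $\Theta(\|p\|^2/n^2)$. This gives $\kappa_W=\Theta(n^2)$. By symmetry,
\[
R=\frac1K\operatorname{tr}(W+\gamma I)^{-1}=\Theta\Big(n^{2-d}\sum_p\frac1{1+\|p\|^2}\Big).
\]
The sum is $\Theta(1)$ for $d=1$, $\Theta(\log n)$ for $d=2$, and $\Theta(n^{d-2})$ for $d\ge3$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We adapt the alternating chain construction of \cite{arjevani,scaman,yarmoshik}, and describe it before the normalization $b=1$. Let $\beta\in[1,\kappa_B]$. Let $G_1$ and $G_2$ be disjoint groups of $s$ agents each, at graph distance $D$. Set
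\[
a=\frac{s(\beta\kappa-1)}{2K}\ge\frac{s\beta\kappa}{4K},\qquad j_0=\big\lfloor\tfrac12\sqrt a\log(1/\varepsilon)\big\rfloor,\qquad E=2j_0 .
\]
Let $T_1$ and $T_2$ be the orthogonal projectors onto the span of the vectors $e_j-e_{j+1}$, $1\le j<E$, with $j$ odd and $j$ even, respectively. Then $L_E=2(T_1+T_2)$ is the Laplacian of a path. For $k\in G_l$, put
\[
B_k=I+(\sqrt\beta-1)T_l,\qquad J_k(w)=\tfrac12w\tran\big(I+(\kappa-1)T_l\big)^{-1}w .
\]
Every other agent has $B_k=I$ and $J_k(w)=\frac12\|w\|^2$. Let $g$ be the indicator of $\{e_1\}$. Assumption~\ref{as:cost} holds with $\delta=1$, $\nu=1/\kappa$, $\nu_g=0$, $b=\kappa_B$ and $m=1$.

\emph{The solution.} By \eqref{kkt}, $w_k^\star=-S_ky^\star$, where $S_k=I+(\kappa\sqrt\beta-1)T_l$ for $k\in G_l$ and $S_k=I$ otherwise. The constraint $B\bw^\star=e_1$ becomes $K(I+aL_E)y^\star=-e_1$. Entry $j$ of $y^\star$ is therefore proportional to $\cosh((E-j+\frac12)\xi)$, where $\xi>0$ solves $2a(\cosh\xi-1)=1$. In particular, $\xi\le a^{-1/2}$. The magnitudes of the entries decrease, and consecutive ratios are at least $e^{-\xi}$. Hence the last $j_0$ entries of $y^\star$ have squared norm at least
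\[
\tfrac12e^{-2\xi j_0}\|y^\star\|^2\ge\tfrac\varepsilon2\|y^\star\|^2 .
\]

\emph{The iterates.} We have $\prox_{tg^*}(y)=y-te_1$. For $j\ge1$, a local operation can leave the span of $e_1,\dots,e_j$ only in $G_1$ when $j$ is odd, and only in $G_2$ when $j$ is even. It then adds only coordinate $j+1$. This coordinate must travel to the other group before the next one can appear. Thus, after $t$ rounds, all vectors are supported on the first $2+\lfloor t/D\rfloor$ coordinates.

If $t\le D(j_0-3)$, then $S_k^{-1}w_k$ is supported on the first $j_0$ coordinates. Since $I\preceq S_k\preceq\kappa\sqrt\beta I$,
\[
\|w_k-w_k^\star\|^2\ge\|S_k^{-1}w_k+y^\star\|^2\ge\frac{\varepsilon}{2\beta\kappa^2}\|w_k^\star\|^2\qquad\text{for every }k .
\]
This exceeds $\varepsilon^2\|w_k^\star\|^2$ when $\varepsilon<1/(2\beta\kappa^2)$. For sufficiently small $\varepsilon$, the number of rounds needed is therefore
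\begin{equation}\label{general}
\Omega\big(D\sqrt{s\beta\kappa/K}\,\log(1/\varepsilon)\big).
\end{equation}

\emph{The groups.} The list of matrices depends on $s$ and $\beta$, but not on where the groups are located. We consider three choices.
\begin{enumerate}
\item Take $\beta=1$, so that all matrices equal $I$ and the assignment is irrelevant. Let $G_1$ consist of the nodes whose first coordinate lies in $\{1,\dots,\lfloor n/4\rfloor\}$, and let $G_2$ be its shift by $\lfloor n/2\rfloor$. Then $s\ge K/8$ and $D\ge n/4$, so \eqref{general} is $\Omega(\sqrt{\kappa\kappa_W}\log(1/\varepsilon))$.
\item Take $\beta=\kappa_B$ and $s=\lfloor K/2\rfloor$. Every assignment has $D\ge1$, so \eqref{general} is $\Omega(\sqrt{\kappa\kappa_B}\log(1/\varepsilon))$.
\item If $d=1$ and $\kappa_B\ge K$, take $\beta=\kappa_B$ and $s=1$. At most $(K-1)/2$ other nodes lie at distance less than $K/4$ from a given node. Hence $D\ge K/4$ for at least half of the assignments, and \eqref{general} is $\Omega(\sqrt{K\kappa\kappa_B}\log(1/\varepsilon))$.
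\end{enumerate}
If $d=1$ and $\kappa_B<K$, then $K\kappa_B=O(\kappa_W)$ and the first choice suffices. In every case, the choice with the largest bound proves the theorem. \qed

\end{document}
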